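\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\bar{\mathcal{R}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Bandits with a Known Optimal Mean:\\ The Exact Order of Bounded Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When the largest mean reward of a stochastic multi-armed bandit is known, regret can be kept bounded over an infinite horizon. Bubeck, Perchet, and Rigollet (2013) asked how this bounded regret depends on the parameters of the problem. We answer the question up to universal constants, for every number of arms and every vector of gaps. Suppose that the gaps $\Delta_i$ are at most one, and that $m$ arms are optimal. If the mean rewards are known up to a permutation, the optimal regret is of order
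\[
\frac{1+\mathrm{Ent}}{m}\sum_{i:\Delta_i>0}\frac1{\Delta_i},
\]
where $\mathrm{Ent}$ is the entropy of the division of this sum among dyadic scales of the gaps. In particular, regret of order $\sum_i1/\Delta_i$ is not achievable in general, even with this much knowledge. We then give one policy that knows only the optimal mean and achieves the same order on every instance, up to an additive term of order at most $\Delta_{\min}^{-1}\log\log\Delta_{\min}^{-1}$. We show that no policy can remove this term. As consequences, the factors $\log(1/\Delta_i)$ and $\log(\Delta_i/\varepsilon)$ in earlier guarantees become iterated logarithms, and we obtain a necessary and sufficient condition for a regret bound that is additive over arms to be achievable.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In the stochastic multi-armed bandit (MAB) problem, a policy that performs well on all instances incurs regret that grows logarithmically with time \citep{LR85}. Observing the best arm, however often, does not show that the other arms are worse, and so exploration can never stop. The situation changes when the decision maker knows the best achievable mean reward $\mu^*$. Consider, for example, an operator who knows that one of several configurations of a machine attains its rated output, but does not know which one. Every use of a configuration is also a test of whether it attains that output. If it does, the test costs nothing and can go on forever. In such settings total regret can be finite, as was first observed under additional assumptions by \citet{LR84a,LR84b}.

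Once regret is bounded in time, what remains is its dependence on the gaps $\Delta_i$ between $\mu^*$ and the other means. \citet{BPR13} named the exact dependence on these parameters as a main open problem, and solved it for two arms with a known gap $\Delta$, where the answer is of order $1/\Delta$. For more arms, the best general guarantees that we know of are, for small gaps, of order
\begin{equation}\label{eq:prior}
\sum_{i:\Delta_i>0}\frac{1+\log(\Delta_i/\varepsilon)}{\Delta_i}
\qquad\text{and}\qquad
\sum_{i:\Delta_i>0}\frac{\log(1/\Delta_i)}{\Delta_i}.
\end{equation}
The first requires a known lower bound $\varepsilon$ on the gaps \citep{BL13}, and the second requires only $\mu^*$ \citep{GMS19}. Existing lower bounds do not determine whether any part of these logarithmic factors is needed.

We study two questions. What is the smallest regret on a given vector of gaps, for a policy that knows everything except the order of the arms? How close to this benchmark can one come when only $\mu^*$ is known?

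\subsection{Main Contributions}

We (1) identify the optimal regret for every gap vector; (2) quantify the cost of not knowing the gaps; and (3) design a single policy whose regret is at most a constant times the sum of the two.

\textit{(1) Complexity of each instance.} Group the suboptimal arms by the dyadic scale of their gaps. Let $H_k$ be, up to a factor of two, the sum of $1/\Delta_i$ over the arms with $\Delta_i\approx2^{-k}$, and let $H=\sum_kH_k$. For gaps at most one and $m$ optimal arms, we prove that the optimal regret is of order
\[
\frac1m\sum_kH_k\log\frac{eH}{H_k}
\]
(Theorems~\ref{thm:lower} and~\ref{thm:fixed}). The constants are universal. The lower bound holds for policies that are designed for the given gap vector and horizon, with no requirement on their behavior elsewhere. It shows that the optimal regret with $K$ arms can exceed $\sum_i1/\Delta_i$ by a factor of order $\log\log K$.

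\textit{(2) Cost of unknown gaps.} When the smallest gap $\Delta_{\min}$ is unknown, an additional cost of order $\Delta_{\min}^{-1}\log\log\Delta_{\min}^{-1}$ is unavoidable at almost all of its scales, already with two arms. Theorem~\ref{thm:price} gives this cost with an explicit constant, which depends on the numbers of optimal and nearly optimal arms.

\textit{(3) Policy design.} We give a policy whose only input is $\mu^*$. It learns the proportions $H_k/H$ from the arms that it discards, and uses them to divide an error budget among the scales. With a unique optimal arm, it pays the iterated logarithm for one arm only, and otherwise matches the benchmark in (1) (Theorem~\ref{thm:adaptive}). For instance, if $K-1$ arms have the same small gap $\Delta$, its regret is of order $(K+\log\log(1/\Delta))/\Delta$, whereas the second bound in \eqref{eq:prior} is $K\log(1/\Delta)/\Delta$.

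\subsection{Related Work}

\noindent\textbf{Known Optimal Mean.} \citet{BPR13} obtained the first bound in \eqref{eq:prior} with an extra factor of $\log\log(1/\varepsilon)$, which \citet{BL13} removed. \citet{LM14} gave a policy with regret of order $\Delta^{-1}\log\log\Delta^{-1}$ for a particular two-armed problem with known optimal mean, and noted that this contradicts a logarithmic lower bound claimed by \citet{BPR13}. \citet{GMS19} revisited these lower bounds and proved the second bound in \eqref{eq:prior}. \citet{MHO23} study the related problem in which a satisfactory reward level is given.

\medskip\noindent\textbf{Other Sources of Bounded Regret.} Regret can also be bounded when the means are linked by a known structure \citep{LM14,JZ20}, or when free observations arrive often enough \citep{DGP18,GM19}. \citet{GM19} regulate exploration through virtual time indices that grow additively in ordinary periods and multiplicatively upon free observations. Our analysis unrolls a recursion of the same form.

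\medskip\noindent\textbf{Sequential Testing and Best-Arm Identification.} The iterated logarithm in the cost of detecting an unknown drift is classical \citep{Farrell64,Robbins70}. Our proof of Theorem~\ref{thm:price} follows the argument of \citet{CL15}, which assigns disjoint events to different scales. Testing randomly drawn arms one at a time is familiar from the search for a biased coin \citep[e.g.,][]{JHR16}.

An entropy over scales, with weights $\Delta_i^{-2}$, was introduced for best-arm identification by \citet{CL16} and studied by \citet{CLQ17}. The idea of allocating error probabilities in proportion to the weights of the scales is theirs. In that problem an algorithm must be correct on all instances, and lower bounds can exploit its behavior when the set of means is changed. No such constraint is available in Theorem~\ref{thm:lower}, which calls for a different proof. We combine exchanges of two arms, as used for permutation lower bounds by \citet{SJR17}, with a splitting of measures in the manner of \citet{Nummelin78}.

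\section{Problem Formulation}\label{sec:model}

There are $K\ge2$ arms. Each pull of arm $a$ returns an independent reward with distribution $\nu_a$ and mean $\mu_a$. Rewards are $1$-sub-Gaussian, that is, $\E e^{\lambda(X-\mu_a)}\le e^{\lambda^2/2}$ for $X\sim\nu_a$ and all real $\lambda$. The decision maker knows $\mu^*=\max_a\mu_a$. We call $\mu^*-X$ the \emph{loss} of a pull with reward $X$. Its mean is the gap $\Delta_a=\mu^*-\mu_a$.

Let $\bD$ be the vector of gaps, let $m\ge1$ be the number of optimal arms, and let $\cS$ be the set of suboptimal arms. We assume that $\cS$ is nonempty and write $\Delta_{\min}=\min_{i\in\cS}\Delta_i$. Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

\medskip\noindent\textbf{Policies and Performance.} A policy $\pi$ selects one arm per period as a measurable function of the past actions, the past rewards, and an independent random seed $U$. Let $N_a(T)$ count the pulls of arm $a$ in the first $T$ periods. The regret is
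\[
\cR^\pi_T(\boldsymbol\nu)=\sum_{i\in\cS}\Delta_i\,\E N_i(T),\qquad T\in\{1,2,\dots\}\cup\{\infty\}.
\]
It is nondecreasing in $T$, so a bound on $\cR^\pi_\infty$ holds for all horizons.

A policy that knows which arm is optimal has no regret, so a benchmark for a single instance must hide the order of the arms. Let $\bR^\pi_T(\bD)$ be the regret under unit-variance Gaussian rewards with gaps $\bD$, averaged over the $K!$ orderings of the arms, and set
\[
\cR^*_T(\bD)=\inf_\pi\bR^\pi_T(\bD).
\]
The policy in this infimum may depend on $\bD$ and $T$. Our upper bounds hold for every ordering, so the results are the same if the average is replaced by the worst ordering.

\medskip\noindent\textbf{Complexity Measures.} The \emph{scale} of an arm $i\in\cS$ is $k_i=\max\{0,\lfloor\log_2(1/\Delta_i)\rfloor\}$. Thus $\Delta_i>2^{-k_i-1}$ always, and $\Delta_i\le2^{-k_i}$ when $k_i\ge1$. Define $H_k=2^k\,|\{i\in\cS:k_i=k\}|$ and $H=\sum_kH_k$, and let
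\begin{equation}\label{eq:C}
\cC(\bD)=\frac1m\Bigg(\sum_{i\in\cS}\Delta_i+\sum_{k:H_k>0}H_k\log\frac{eH}{H_k}\Bigg).
\end{equation}
The second sum equals $H(1+\mathrm{Ent})$, where $\mathrm{Ent}$ is the Shannon entropy of $(H_k/H)_k$. If all gaps are at most one, then $H\asymp\sum_{i\in\cS}1/\Delta_i$, and the first sum is at most $H$.

Let $\cS_m$ consist of the $\min\{m,|\cS|\}$ suboptimal arms with the smallest gaps, and define
\begin{equation}\label{eq:A}
\cA(\bD)=\frac1m\sum_{i\in\cS_m}2^{k_i}\log(1+k_i).
\end{equation}
For $\Delta_{\min}\le1/4$ one has $\cA(\bD)\lesssim\Delta_{\min}^{-1}\log\log\Delta_{\min}^{-1}$, and the two sides have the same order when $m=1$.

\section{Impact of the Gap Profile on Achievable Performance}\label{sec:lower}

We begin with a lower bound that applies to each gap vector separately.

\begin{theorem}[Lower bound for every gap vector]\label{thm:lower}
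There is a universal constant $c_1>0$ such that for every $\bD$, every policy $\pi$, and every $T\ge2m/\Delta_{\min}^2+4\,\cC(\bD)/\Delta_{\min}$,
\[
\bR^\pi_T(\bD)\ge c_1\,\cC(\bD).
\]
\end{theorem}

\noindent\textbf{Key Ideas in the Proof.} Take $m=1$, and call a scale \emph{cheap} if one of its arms, say $i$, receives at most $x/\Delta_i^2$ pulls on average. With constant probability, arm $i$ is explored at its own scale and then abandoned. An arm with a smaller gap imitates arm $i$ exactly, over this stretch of observations, with probability $e^{-O(x)}$.

The policy knows how many arms of each kind there are, so it might notice that an imitator is missing and go back for it. But an imitator and arm $i$ are exchangeable, and such a search is as likely to resume $i$ first as to resume the imitator first. Among the $e^{O(x)}$ arms with the smallest gaps, imitators are almost always present. Since $i$ is cheap, the policy must give up a constant share of them.

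Each cheap scale therefore traps a fraction $e^{-O(x)}$ of one fixed set of arms. An arm is abandoned for good only once, so there are at most $e^{O(x)}$ cheap scales. This is a Kraft inequality for the costs of the scales, and it gives the entropy in \eqref{eq:C}. The proof is in Appendix~\ref{app:lower}.

\subsection{Discussion and Examples}

If the gaps are at most one and occupy a bounded number of scales, then $\cC(\bD)\asymp m^{-1}\sum_i1/\Delta_i$. The same is true if each scale contains at most one arm, because the weights $H_k$ are then dominated by a geometric sequence.

In contrast, take one optimal arm and $2^{n-k}$ arms with gap $2^{-k}$ for each $k=1,\dots,n$. Then $K=2^n$, and each of these scales has $H_k=2^n$. For $n\ge2$,
\[
\cC(\bD)\asymp\log\log K\cdot\sum_{i\in\cS}\frac1{\Delta_i}.
\]
The two-armed rate $1/\Delta$ thus does not add up over arms, even when all the means are known up to their order.

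\section{Optimal Policies with Prior Weights on the Scales}\label{sec:fixed}

Our policies draw an arm at random and test it at finer and finer scales. They stay with the arm for as long as it passes.

\begin{framed}
\noindent\textbf{Stay-or-Redraw.} Input: $\mu^*$. Repeat the following \emph{episode}.
\begin{enumerate}
\item Using only earlier episodes, choose weights $w_0,w_1,\ldots\in(0,2]$ with $\sum_jw_j\le6$. Set $\delta_0=1/8$ and $\delta_{j+1}=w_j/16$ for $j\ge0$.
\item Draw an arm uniformly from all $K$ arms, independently of the past.
\item For \emph{stages} $j=0,1,2,\dots$:
\begin{enumerate}
\item Pull the arm $n_j=\lceil2\cdot4^j\log(1/\delta_j)\rceil$ times.
\item If the average loss of these $n_j$ pulls exceeds $2^{-j}$, end the episode.
\end{enumerate}
\end{enumerate}
\end{framed}

An episode on an optimal arm lasts forever with probability at least $1/2$. The weights determine how the risk of losing such an arm is spread over the scales. In this section they are the same in all episodes.

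\begin{theorem}[Regret with fixed weights]\label{thm:fixed}
Let $p_0,p_1,\ldots\ge0$ satisfy $0<\sum_kp_k\le1$, and let $\pi$ be Stay-or-Redraw with $w_j=\sum_kp_k2^{-|j-k|}$. On every instance,
\[
\cR^\pi_\infty(\boldsymbol\nu)\lesssim\frac1m\sum_{i\in\cS}\Big(\Delta_i+2^{k_i}\log\frac e{p_{k_i}}\Big).
\]
\end{theorem}

Taking $p_k=H_k/H$ and applying Theorem~\ref{thm:lower} answers our first question.

\begin{corollary}[Optimal regret of every instance]\label{cor:exact}
For every $\bD$, and every $T$ as in Theorem~\ref{thm:lower} including $T=\infty$,
\[
\cR^*_T(\bD)\asymp\cC(\bD).
\]
\end{corollary}

\noindent\textbf{Key Ideas in the Proof.} Given that an episode reaches stage $j$, its expected regret in stage $j+1$ is of order at most $2^j\log(16/w_j)$, whatever the gap. A larger gap makes each pull more costly, but it also makes passing stage $j$ much less likely. This is why $w_j$ governs stage $j+1$. For an arm of scale $k$, the expected charges decay geometrically on both sides of stage $k$.

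\subsection{Discussion: Bounds That Are Additive over Arms}

The two theorems also determine which guarantees of the form \eqref{eq:prior} are possible.

\begin{corollary}[Additive bounds]\label{cor:additive}
\
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is a policy $\pi$ such that, on every instance,
\[
\cR^\pi_\infty(\boldsymbol\nu)\lesssim\frac1m\sum_{i\in\cS}\Big(\Delta_i+\frac{\log(2+|\log(\Delta_i/\varepsilon)|)}{\Delta_i}\Big).
\]
\item[(ii)] Let $f:\{0,1,\dots\}\to[1,\infty)$. There exist a constant $C$ and, for each $K$, a policy with regret at most $C\sum_{i\in\cS}(\Delta_i+2^{k_i}f(k_i))$ on all instances and horizons, if and only if $\sum_ke^{-cf(k)}<\infty$ for some $c>0$.
\end{enumerate}
\end{corollary}

Part (i) replaces both logarithms in \eqref{eq:prior} by iterated logarithms, the second by taking $\varepsilon=1$. It does not require $\varepsilon$ to be a valid lower bound on the gaps. Part (ii) rules out $f(k)=o(\log k)$, so an additive bound cannot have a factor $o(\log\log(1/\Delta_i))$.

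\section{Adapting to Unknown Gaps}\label{sec:adapt}

The weights behind Corollary~\ref{cor:exact} depend on the instance. We now consider policies that know only $\mu^*$.

\subsection{Impact of Unknown Gaps on Achievable Performance}

Fix $m,r\ge1$ and $K\ge m+r$. Let $\bD^{(s)}$ have $m$ optimal arms, $r$ arms with gap $2^{-s}$, and $K-m-r$ arms whose gaps are positive and do not depend on $s$.

\begin{theorem}[Lower bound on the cost of adaptation]\label{thm:price}
For every policy $\pi$ and every $\eta\in(0,1)$, the set of positive integers $s$ for which
\[
\bR^\pi_\infty(\bD^{(s)})\ge(1-\eta)\,\frac{2r}{r+m}\,2^s\log s
\]
has natural density one.
\end{theorem}

As $s\to\infty$, one has $\cC(\bD^{(s)})=O(2^s)$ and $\cA(\bD^{(s)})\sim\min\{1,r/m\}\,2^s\log s$. Also, $2r/(r+m)\ge\min\{1,r/m\}$. Hence no policy is within a constant factor of $\cR^*_\infty$ on all instances, and along each of these families every policy pays the order of $\cA$ at almost all scales. An exceptional set must be allowed, since by Corollary~\ref{cor:exact} the term $\cA$ can be avoided at any one instance.

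\subsection{Learning the Weights with a Virtual Clock}

For each stage $j$, let $u_j$ be the number of completed episodes that reached it. We measure elapsed time by a virtual clock on which a visit to stage $j$ takes $2^j$ units.

\begin{framed}
\noindent\textbf{Adaptive Stay-or-Redraw.} At the start of each episode, compute $\tau=1+\sum_{j\ge0}2^ju_j$, and use the weights
\[
w_j=\begin{cases}(u_j+1)\,2^j/\tau&\text{if }2^j\le\tau,\\[2pt](1+j-\log_2\tau)^{-3}&\text{if }2^j>\tau.\end{cases}
\]
\end{framed}

These weights lie in $(0,2]$, and their sum is at most $1+2+\sum_{n\ge1}n^{-3}<6$, as required. The policy uses no information about the gaps, the horizon, or $m$.

\begin{theorem}[Near optimality of Adaptive Stay-or-Redraw]\label{thm:adaptive}
Let $\pi$ be Adaptive Stay-or-Redraw. On every instance,
\[
\cR^\pi_\infty(\boldsymbol\nu)\lesssim\cC(\bD)+\cA(\bD)\asymp\cR^*_\infty(\bD)+\cA(\bD).
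\]
\end{theorem}

\noindent\textbf{Key Ideas in the Proof.} The charges $2^j\log(1/w_j)$ form a weighted logarithmic loss for predicting which stages will be visited. The first case in the definition of $w_j$ is a weighted form of Laplace's add-one rule, and its total loss is controlled by the empirical entropy of the visits. The second case applies at most once to each stage, and it produces $\cA$.

The remaining difficulty comes from optimal arms that are discarded by mistake. Their episodes incur no regret, but they advance the clock by heavy-tailed amounts, which dilutes the weights learned so far. We treat each such advance as multiplicative. The logarithm of the multiplier has mean at most one, and only this logarithm enters the regret.

\begin{remark}[Satisfactory reward levels]
The proofs of Theorems~\ref{thm:fixed} and~\ref{thm:adaptive} use only that an optimal arm has nonpositive mean loss. They therefore remain valid if $\mu^*$ is replaced by any known level $\theta\le\mu^*$. The gaps and the regret are then defined through $(\theta-\mu_a)_+$, and $m$ counts the arms with $\mu_a\ge\theta$.
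\end{remark}

\section{Concluding Remarks}

\textbf{Summary and Implications.} With a known optimal mean, the difficulty of a bandit instance is the sum of its inverse gaps, multiplied by one plus their entropy over scales and divided by the number of optimal arms. Knowing the gaps in addition to $\mu^*$ saves no more than a constant factor and the additive term $\cA$.

\subsection{Avenues for Future Research}

\textbf{Sharp Constants.} We have not optimized the constants, and the one in Theorem~\ref{thm:lower} is very small. The exact constant in the regime of large entropy remains open.

\medskip\noindent\textbf{Other Reward Families.} Our lower bounds are for Gaussian rewards, and so they are tight for the sub-Gaussian class. Families in which the variance vanishes near $\mu^*$, such as Bernoulli rewards with $\mu^*$ close to one, may need a different notion of scale.

\begin{thebibliography}{99}\small
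\bibitem[Bubeck and Liu(2013)]{BL13} Bubeck, S. and C.-Y. Liu (2013). Prior-free and prior-dependent regret bounds for Thompson sampling. \emph{NIPS}.
\bibitem[Bubeck et~al.(2013)]{BPR13} Bubeck, S., V. Perchet, and P. Rigollet (2013). Bounded regret in stochastic multi-armed bandits. \emph{COLT}. arXiv:1302.1611.
\bibitem[Chen and Li(2015)]{CL15} Chen, L. and J. Li (2015). On the optimal sample complexity for best arm identification. arXiv:1511.03774.
\bibitem[Chen and Li(2016)]{CL16} Chen, L. and J. Li (2016). Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. \emph{COLT}.
\bibitem[Chen et~al.(2017)]{CLQ17} Chen, L., J. Li, and M. Qiao (2017). Towards instance optimal bounds for best arm identification. \emph{COLT}.
\bibitem[Degenne et~al.(2018)]{DGP18} Degenne, R., E. Garcelon, and V. Perchet (2018). Bandits with side observations: Bounded vs.\ logarithmic regret. \emph{UAI}. arXiv:1807.03558.
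\bibitem[Farrell(1964)]{Farrell64} Farrell, R.~H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics} 35.
\bibitem[Garivier et~al.(2019)]{GMS19} Garivier, A., P. M\'enard, and G. Stoltz (2019). Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research} 44. arXiv:1602.07182.
\bibitem[Gur and Momeni(2019)]{GM19} Gur, Y. and A. Momeni (2019). Adaptive sequential experiments with unknown information arrival processes. arXiv:1907.00107.
\bibitem[Jamieson et~al.(2016)]{JHR16} Jamieson, K., D. Haas, and B. Recht (2016). The power of adaptivity in identifying statistical alternatives. \emph{NIPS}.
\bibitem[Jun and Zhang(2020)]{JZ20} Jun, K.-S. and C. Zhang (2020). Crush optimism with pessimism: Structured bandits beyond asymptotic optimality. \emph{NeurIPS}. arXiv:2006.08754.
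\bibitem[Lai and Robbins(1984a)]{LR84a} Lai, T.~L. and H. Robbins (1984a). Optimal sequential sampling from two populations. \emph{Proceedings of the National Academy of Sciences} 81.
\bibitem[Lai and Robbins(1984b)]{LR84b} Lai, T.~L. and H. Robbins (1984b). Asymptotically optimal allocation of treatments in sequential experiments. In \emph{Design of Experiments: Ranking and Selection}. Marcel Dekker.
\bibitem[Lai and Robbins(1985)]{LR85} Lai, T.~L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics} 6.
\bibitem[Lattimore and Munos(2014)]{LM14} Lattimore, T. and R. Munos (2014). Bounded regret for finite-armed structured bandits. \emph{NIPS}. arXiv:1411.2919.
\bibitem[Michel et~al.(2023)]{MHO23} Michel, T., H. Hajiabolhassan, and R. Ortner (2023). Regret bounds for satisficing in multi-armed bandit problems. \emph{Transactions on Machine Learning Research}.
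\bibitem[Nummelin(1978)]{Nummelin78} Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 43.
\bibitem[Robbins(1970)]{Robbins70} Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics} 41.
\bibitem[Simchowitz et~al.(2017)]{SJR17} Simchowitz, M., K. Jamieson, and B. Recht (2017). The simulator: Understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}.
\end{thebibliography}

\appendix
\section{Proofs of Main Results}

The standard inequalities used below are collected in Lemma~\ref{lem:standard} of Appendix~\ref{app:aux}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1 (Preliminaries).} By monotonicity we may take $T$ finite. Write $R=\bR^\pi_T(\bD)$ and $N_a=N_a(T)$. We may assume that $R\le\cC(\bD)$.

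Arm $a$ always denotes the arm with gap $\Delta_a$. The policy sees the arms through labels assigned by a uniformly random permutation $\sigma$. Let $W_a(t)=\Delta_at+B_a(t)$, where the $B_a$ are standard Brownian motions, independent of each other and of $(\sigma,U)$. The loss of the $n$th pull of arm $a$ is $W_a(n)-W_a(n-1)$. This realizes the Gaussian instance, and $R=\sum_{i\in\cS}\Delta_i\E N_i$.

For $z>0$, define an exit time and the \emph{depth} of arm $a$ by
\[
\rho_a(z)=\inf\{t\ge0:t\ge z^2\text{ or }|W_a(t)|\ge z\},\qquad
Z_a=\max\Big\{\sqrt{N_a},\ \max_{t\le N_a}|W_a(t)|\Big\}.
\]
Arm $a$ \emph{crosses} $z$ in the first period in which its number of pulls is at least $\rho_a(z)$. This happens within the horizon if and only if $Z_a\ge z$.

Call $(W_a(t))_{t\le\rho_a(z)}$ the \emph{$z$-prefix} of arm $a$, and let $Q_a$ be its law. By Girsanov's formula at the bounded stopping time $\rho=\rho(z)$,
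\[
\frac{dQ_j}{dQ_i}=\exp\Big(-(\Delta_i-\Delta_j)W(\rho)+\tfrac12(\Delta_i^2-\Delta_j^2)\rho\Big).
\]
Since $|W(\rho)|\le z$ and $0\le\rho\le z^2$,
\begin{equation}\label{eq:lr}
e^{-\Delta_iz}\le\frac{dQ_j}{dQ_i}\le e^{\Delta_iz+\Delta_i^2z^2/2}\qquad\text{whenever }\Delta_j\le\Delta_i.
\end{equation}

The expected number of suboptimal pulls is at most $\cC(\bD)/\Delta_{\min}\le T/4$. By Markov's inequality, with probability at least $1/2$ the optimal arms receive at least $T/2$ pulls. One of them then receives at least $T/(2m)\ge\Delta_{\min}^{-2}$ pulls. Hence
\begin{equation}\label{eq:opt}
\Prob\{Z_j\ge1/\Delta_{\min}\}\ge\frac1{2m}\qquad\text{for some optimal arm }j.
\end{equation}
Moreover, for $i\in\cS$, arm $i$ and the $m$ optimal arms are equally likely to be the first among them to be pulled. Therefore
\begin{equation}\label{eq:onepull}
\E N_i\ge\frac1{2(m+1)}\ge\frac1{4m}.
\end{equation}

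\paragraph{Step 2 (Exchanging two arms).} Fix distinct arms $i,j$ and a level $z$. Let $\xi$ consist of $\sigma$, $U$, the paths $W_a$ for $a\notin\{i,j\}$, and the $z$-prefixes of $i$ and $j$. Until one of these two arms crosses $z$, all losses observed from them are increments of their prefixes. Thus $\xi$ determines which of the following three cases occurs: $i$ is the first of the two to cross, $j$ is the first, or neither crosses. In the last case $\xi$ also determines $Z_i$ and $Z_j$.

Let $\xi'$ be obtained from $\xi$ by exchanging the labels of $i$ and $j$, and also exchanging their prefixes. Each label carries the same data under $\xi$ and $\xi'$, so the policy selects the same labels up to and including the first crossing. Consequently:
\begin{itemize}
\item[(E1)] Arm $j$ crosses first under $\xi$ if and only if arm $i$ crosses first under $\xi'$.
\item[(E2)] If neither crosses under $\xi$, then neither crosses under $\xi'$, and the values of $Z_i$ and $Z_j$ are exchanged.
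\end{itemize}
Since $\sigma$ is uniform, the laws of $\xi$ and $\xi'$ differ only in the pair of prefixes. This pair is independent of the other coordinates, and has law $Q_i\otimes Q_j$ in $\xi$ and $Q_j\otimes Q_i$ in $\xi'$.

\paragraph{Step 3 (Bounds on the depth).} Let $i\in\cS$, let $j\ne i$ satisfy $\Delta_j\le\Delta_i$, and take $z=1/\Delta_i$. By \eqref{eq:lr}, the density of $Q_j\otimes Q_i$ with respect to $Q_i\otimes Q_j$ is at most $e^{5/2}<13$. By (E1), $\Prob\{j\text{ first}\}\le13\,\Prob\{i\text{ first}\}$. If $j$ crosses, then one of the two arms is first. Hence
\begin{equation}\label{eq:compare}
\Prob\{Z_j\ge1/\Delta_i\}\le14\,\Prob\{Z_i\ge1/\Delta_i\}.
\end{equation}
Together with \eqref{eq:opt}, this gives
\begin{equation}\label{eq:deep}
\Prob\{Z_i\ge1/\Delta_i\}\ge\frac1{28m}.
\end{equation}

In the other direction, $N_i$ is a bounded stopping time for the filtration of $B_i$, enlarged at time zero by $\sigma$, $U$, and the other paths. Doob's inequality gives $\Prob\{\max_{t\le N_i}|B_i(t)|\ge b\}\le\E N_i/b^2$. For $y\ge1$, the event $Z_i\ge y/\Delta_i$ requires either $N_i\ge y/(2\Delta_i^2)$ or $\max_{t\le N_i}|B_i(t)|\ge y/(2\Delta_i)$. Therefore
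\begin{equation}\label{eq:tail}
\Prob\{Z_i\ge y/\Delta_i\}\le\Big(\frac2y+\frac4{y^2}\Big)\Delta_i^2\,\E N_i\le\frac{6\Delta_i^2\,\E N_i}{y}.
\end{equation}

Define the normalized cost $L_i=m\,2^{-k_i}\Delta_i\E N_i$, so that $mR=\sum_{i\in\cS}2^{k_i}L_i$. If $k_i\ge1$, then $L_i\ge m\Delta_i^2\E N_i$, which is at least $1/168$ by \eqref{eq:deep} and \eqref{eq:tail}. If $k_i=0$, then $L_i\ge1/8$ by \eqref{eq:onepull}. Thus
\begin{equation}\label{eq:Lmin}
L_i\ge1/168\qquad\text{for all }i\in\cS.
\end{equation}

\paragraph{Step 4 (A cheap arm traps arms with smaller gaps).} Fix $x\ge1$, and set $y=672x$ and $n=\lceil e^{4y}\rceil$. Suppose that $|\cS|>n$. Let $J$ consist of the $m$ optimal arms and the $n$ suboptimal arms with the smallest gaps, and put $\lambda=e^{-y}|J|$. Then
\begin{equation}\label{eq:lambda}
\lambda\ge2e^{-y}\sqrt{mn}\ge2e^y\sqrt m.
\end{equation}
We claim that every $i\in\cS\setminus J$ with $k_i\ge1$ and $L_i\le x$ satisfies
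\begin{equation}\label{eq:trap}
\sum_{j\in J}\Prob\{1/\Delta_i\le Z_j<y/\Delta_i\}\ge\frac{\lambda}{112m}.
\end{equation}

Fix such an $i$, and take prefixes at the level $z=y/\Delta_i$. Put $Y_a=\ind{1/\Delta_i\le Z_a<z}$ and
\[
F=Y_i-\ind{Z_i\ge z}=\ind{Z_i\ge1/\Delta_i}-2\cdot\ind{Z_i\ge z}.
\]
Since $\Delta_i^2\E N_i\le x/m$, inequalities \eqref{eq:deep} and \eqref{eq:tail} give
\begin{equation}\label{eq:F}
\E F\ge\frac1{28m}-\frac{12x}{my}=\frac1{56m},\qquad
\E|F|^{4/3}=\Prob\{Z_i\ge1/\Delta_i\}\le\frac{6x}m.
\end{equation}

Using additional independent randomness, attach a mark $M_j\in\{0,1\}$ to each $j\in J$. Given the paths, let $M_j=1$ with probability $e^{-y}\,dQ_i/dQ_j$, evaluated at the prefix of $j$. This number is at most one by \eqref{eq:lr}. The pairs $(W_j,M_j)$ are independent, so the marks are independent Bernoulli variables with mean $e^{-y}$.

Conditionally on $M_j=1$, the prefix of $j$ has law $Q_i$, and the other coordinates of $\xi$ are unaffected. Hence $\xi$ and $\xi'$ have the same law under $\Prob_j=\Prob\{\cdot\mid M_j=1\}$. On the event $Y_i=1$, arm $i$ does not cross $z$. By (E1) and (E2),
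\begin{align*}
\Prob_j\{Y_i=1\}
&\le\Prob_j\{Y_i=1,\text{ neither crosses}\}+\Prob_j\{j\text{ first}\}\\
&=\Prob_j\{Y_j=1,\text{ neither crosses}\}+\Prob_j\{i\text{ first}\}\\
&\le\Prob_j\{Y_j=1\}+\Prob_j\{Z_i\ge z\}.
\end{align*}
It follows that $\E Y_j\ge\E[M_jY_j]\ge\E[M_jF]$.

The sum $M=\sum_{j\in J}M_j$ is binomial with mean $\lambda\ge1$, so $\E(M-\lambda)^4\le4\lambda^2$. By H\"older's inequality and \eqref{eq:F},
\[
\sum_{j\in J}\E Y_j\ge\E[MF]=\lambda\,\E F+\E[(M-\lambda)F]\ge\frac\lambda{56m}-\Big(\frac{6x}m\Big)^{3/4}\sqrt{2\lambda}.
\]
The last term is at most $\lambda/(112m)$ provided that $\lambda\ge2\cdot112^2(6x)^{3/2}\sqrt m$. This follows from \eqref{eq:lambda}, because $y=672x$ and $x\ge1$. This proves \eqref{eq:trap}.

\paragraph{Step 5 (Counting cheap scales).} Call a scale \emph{$x$-cheap} if it contains an arm with $L_i\le x$. We show that
\begin{equation}\label{eq:count}
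\text{for every $x\ge1$, at most $e^{3360x}$ scales are $x$-cheap.}
\end{equation}
Keep the notation of Step 4, and note that $e^{3360x}=e^{5y}$. If $|\cS|\le n$, the claim is immediate. Otherwise, discard scale $0$ and the at most $n$ scales that contain an arm of $J$. From each remaining $x$-cheap scale choose one arm with $L_i\le x$, and call the set of chosen arms $I$.

Suppose that $I$ is nonempty, and let $i_0$ have the largest gap in $I$. The intervals $[1/\Delta_i,y/\Delta_i)$, $i\in I$, are contained in $[1/\Delta_{i_0},\infty)$. Their left endpoints lie in distinct dyadic intervals, so each point belongs to at most $2+\log_2y\le y$ of them. Summing \eqref{eq:trap} over $I$, and then using \eqref{eq:compare} and \eqref{eq:tail}, we obtain
\[
|I|\,\frac{e^{-y}|J|}{112m}\le y\sum_{j\in J}\Prob\{Z_j\ge1/\Delta_{i_0}\}\le y\,|J|\,\frac{84x}m.
\]
Thus $|I|\le14y^2e^y\le e^{2y}$. The number of $x$-cheap scales is at most $1+n+e^{2y}\le e^{5y}$, which is \eqref{eq:count}.

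\paragraph{Step 6 (From counting to entropy).} For each nonempty scale $k$, let $x_k=\lceil\min_{i:k_i=k}L_i\rceil$. By \eqref{eq:Lmin}, $1\le x_k\le169L_i$ for every arm $i$ of scale $k$. By \eqref{eq:count},
\[
\sum_ke^{-3361x_k}\le\sum_{x=1}^\infty e^{3360x}e^{-3361x}<1.
\]
Gibbs' inequality with $q_k=e^{-3361x_k}$ gives
\[
\sum_kH_k\log\frac{eH}{H_k}\le3362\sum_kH_kx_k\le3362\cdot169\sum_{i\in\cS}2^{k_i}L_i=3362\cdot169\cdot mR.
\]
Finally, $\sum_{i\in\cS}\Delta_i\le4mR$ by \eqref{eq:onepull}. Adding the two bounds gives $\cC(\bD)\lesssim R$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

We first prove a lemma for any admissible choice of weights. An episode is \emph{suboptimal} if its arm is, and it \emph{reaches} stage $j$ if that stage is started. Let $E_{\ell,j}$ be the indicator that episode $\ell$ takes place, is suboptimal, and reaches stage $j$. Let $w_{\ell,j}$ be the weights of episode $\ell$.

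\begin{lemma}\label{lem:episodes}
Stay-or-Redraw has the following properties.
\begin{enumerate}
\item[(a)] Given the history at the start of any episode, the expected number of episodes from then on that use a given arm is at most $2/m$.
\item[(b)] Given the earlier episodes and that the current arm is suboptimal with scale $k$,
\[
2^j\,\Prob\{\text{the episode reaches stage }j\}\le16\cdot2^k\,2^{-|j-k|}.
\]
For $j>k$ the same bound holds given, in addition, that stage $k$ is reached.
\item[(c)] The regret satisfies
\[
\cR^\pi_\infty(\boldsymbol\nu)\le\frac{10}m\sum_{i\in\cS}\Delta_i+24\,\E\sum_{\ell,j}E_{\ell,j}\,2^j\log\frac{16}{w_{\ell,j}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All $\delta_j$ are at most $1/8$, so $4\cdot4^j\le n_j\le3\cdot4^j\log(1/\delta_j)$. Also, $n_0=5$.

(a) An optimal arm fails stage $j$ with probability at most $\exp(-n_j4^{-j}/2)\le\delta_j$, and $\sum_j\delta_j\le1/8+6/16=1/2$. Each episode therefore lasts forever with conditional probability at least $m/(2K)$. The expected number of remaining episodes is at most $2K/m$, and each uses a given arm with conditional probability $1/K$.

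(b) Consider an arm with gap $\Delta>0$, and let $x=2^j\Delta$. Let $s_j$ be the conditional probability that it passes stage $j$ once that stage is reached. If $x\ge2$, passing requires the average loss to be at least $\Delta/2$ below its mean. Hence
\begin{equation}\label{eq:survive}
s_j\le e^{-n_j\Delta^2/8}\le e^{-x^2/2}\le1/4\qquad\text{if }x\ge2.
\end{equation}
For an arm of scale $k$ this applies to all $j\ge k+2$. Stage $j$ is thus reached with probability at most $4^{-(j-k-2)_+}$, also when we condition on reaching stage $k<j$. The stated bound follows.

(c) Stage $0$ costs $5\Delta$, which with (a) gives the first term. By \eqref{eq:survive}, $xs_j\le2$ for every $x>0$. The number $n_{j+1}$ is fixed at the start of the episode. Given that stage $j$ is reached, the expected regret in stage $j+1$ is therefore
\[
\Delta s_jn_{j+1}\le2\cdot2^{-j}\cdot3\cdot4^{j+1}\log(16/w_j)=24\cdot2^j\log(16/w_j).
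\]
Summing over stages and episodes completes the proof.
\end{proof}

By (a) and (b), almost surely there are finitely many episodes, every suboptimal episode ends, and the last episode uses an optimal arm.

For the weights of Theorem~\ref{thm:fixed}, we have $0<w_j\le1$, $\sum_jw_j\le3$, and $w_j\ge p_k2^{-|j-k|}$ for all $j,k$. Lemma~\ref{lem:episodes} gives
\[
\cR^\pi_\infty(\boldsymbol\nu)\lesssim\frac1m\sum_{i\in\cS}\Big(\Delta_i+2^{k_i}\sum_{j\ge0}2^{-|j-k_i|}\Big(\log\frac{16}{p_{k_i}}+|j-k_i|\Big)\Big).
\]
The inner sum is $\lesssim\log(e/p_{k_i})$. \qed

\subsection{Proof of Corollary~\ref{cor:additive}}

(i) Let $\kappa=\max\{0,\lfloor\log_2(1/\varepsilon)\rfloor\}$, and apply Theorem~\ref{thm:fixed} with
\[
p_k=\tfrac15\ind{k=0}+\tfrac13(1+|k-\kappa|)^{-2}.
\]
These numbers sum to less than one. An arm of scale $0$ has $\Delta_i>1/2$ and contributes $\lesssim\Delta_i/m$. For the other arms, use $2^{k_i}\le1/\Delta_i$ and $|k_i-\kappa|\le1+|\log_2(\Delta_i/\varepsilon)|$.

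(ii) If the series converges, apply Theorem~\ref{thm:fixed} with $p_k$ proportional to $e^{-cf(k)}$. Since $f\ge1$, the normalization is absorbed in $C$.

Conversely, suppose that the guarantee holds, and put $c=2C/c_1$. Fix $n$, and let $S_n=\sum_{k\le n}e^{-cf(k)}$ and $p_k=e^{-cf(k)}/S_n$ for $k\le n$. Consider Gaussian instances with one optimal arm and gaps in $\{1,1/2,\dots,2^{-n}\}$. Choose the multiplicities so that $H_k/H\to p_k$. On these instances the guarantee is at most $2C\sum_kH_kf(k)$. Comparing with Theorem~\ref{thm:lower}, dividing by $H$, and passing to the limit yields
\[
\sum_kp_k\log(1/p_k)\le c\sum_kp_kf(k).
\]
The left side equals $c\sum_kp_kf(k)+\log S_n$. Hence $S_n\le1$ for every $n$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

\paragraph{Step 1 (Nearly disjoint events).} As in Appendix~\ref{app:lower}, the labels are assigned by a uniform permutation $\sigma$. Let $I$ be the set of the $r$ arms with gap $2^{-s}$, and let $N=\sum_{i\in I}N_i(\infty)$. Write $\Prob_s$ for probabilities under $\bD^{(s)}$, and $\Prob_\infty$ for probabilities when the arms of $I$ have gap zero. Define
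\[
G_s=\{4^s/s\le N\le s4^s\}.
\]
At most $1+\log_2S$ of the events $G_1,\dots,G_S$ can occur together, so $\sum_{s\le S}\Prob_\infty(G_s)\le1+\log_2S$. Consequently,
\begin{equation}\label{eq:null}
\Prob_\infty(G_s)\le s^{-1+\eta/2}
\end{equation}
for all but $S^{1-\eta/2}(1+\log_2S)=o(S)$ of the integers $s\le S$. It suffices to prove the bound for all large $s$ that satisfy \eqref{eq:null}. Write $R_s=\bR^\pi_\infty(\bD^{(s)})$. We may assume that $R_s\le2\cdot2^s\log s$, since otherwise the bound holds.

\paragraph{Step 2 (The probability of $G_s$ under $\Prob_s$).} Since $\E_sN\le2^sR_s$, Markov's inequality gives $\Prob_s\{N>s4^s\}\le2(\log s)/s$.

Let $n=\lceil4^s/s\rceil$. Among the arms of $I$ and the $m$ optimal arms, let $a^\dagger$ be the first to be pulled $n$ times, if there is one. Under $\Prob_s$ it exists almost surely, because the regret is finite. It is determined by $\sigma$, $U$, the losses of the arms outside $I$, and the first $n$ losses of each arm of $I$. By Pinsker's inequality, its laws under $\Prob_s$ and $\Prob_\infty$ are within total variation distance $\frac12\sqrt{rn4^{-s}}=o(1)$. Under $\Prob_\infty$ these $r+m$ arms are exchangeable. Hence $\Prob_s\{a^\dagger\in I\}\ge r/(r+m)-o(1)$, and
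\[
\Prob_s(G_s)\ge\frac r{r+m}-o(1).
\]

\paragraph{Step 3 (Change of measure).} By the chain rule, the divergence between the two laws of $\sigma$ and the first $T$ periods is $\frac124^{-s}\sum_{i\in I}\E_sN_i(T)$. Letting $T\to\infty$, the divergence for the whole history is $\frac124^{-s}\E_sN\le\frac122^{-s}R_s$. Lemma~\ref{lem:standard}(d) and \eqref{eq:null} give
\[
\tfrac12\,2^{-s}R_s\ge\Big(\frac r{r+m}-o(1)\Big)\Big(1-\frac\eta2\Big)\log s-\log2.
\]
For large $s$ this implies the claim. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\paragraph{Step 1 (Regret decomposition).} Let $\tau_\ell$ be the clock at the start of episode $\ell$, and let $\tau_*$ be its value at the start of the last episode. Put $V_j=2^j\sum_\ell E_{\ell,j}$ and $V=\sum_jV_j$. By Lemma~\ref{lem:episodes}(a,b),
\begin{equation}\label{eq:EV}
\E V_j\le\frac{32}m\sum_kH_k2^{-|j-k|},\qquad\E V\le\frac{96H}m.
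\end{equation}
Define
\[
X_1=\sum_{\ell,j}E_{\ell,j}\ind{2^j\le\tau_\ell}\,2^j\log\frac1{w_{\ell,j}},\qquad
X_2=\sum_{\ell,j}E_{\ell,j}\ind{2^j>\tau_\ell}\,2^j\log\frac1{w_{\ell,j}}.
\]
The sum in Lemma~\ref{lem:episodes}(c) equals $V\log16+X_1+X_2$. Since $H/m\le\cC(\bD)$, it suffices to show that $\E X_1\lesssim\cC(\bD)$ and $\E X_2\lesssim\cC(\bD)+\cA(\bD)$.

\paragraph{Step 2 (Analysis of the clock).} For a suboptimal episode, set $\alpha_\ell=\tau_{\ell+1}-\tau_\ell$. For an episode on an optimal arm that ends, set $\beta_\ell=\log(\tau_{\ell+1}/\tau_\ell)$. In all other cases set these variables to zero. For every episode that ends,
\[
\tau_{\ell+1}=(\tau_\ell+\alpha_\ell)\,e^{\beta_\ell}.
\]
We have $\sum_\ell\alpha_\ell=V$, and we write $\Gamma=\sum_\ell\beta_\ell$. Unrolling the recursion, as for the virtual time indices of \citet{GM19}, gives
\begin{equation}\label{eq:clock}
\tau_*\le(1+V)\,e^\Gamma.
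\end{equation}

Consider an episode on an optimal arm, and let $d_j=j-\log_2\tau_\ell$. If it ends in stage $0$, then $\beta_\ell\le\log2$. If it ends in stage $j+1$, the clock advances by less than $2^{j+2}$, so $\beta_\ell\le\log5+(d_j)_+\log2$. It ends in stage $j+1$ with probability at most $w_{\ell,j}/16$, and it ends at all with probability at most $1/2$. The conditional mean of $\beta_\ell$ is therefore at most
\[
\frac{\log5}2+\frac{\log2}{16}\sum_{j:d_j>0}\frac{d_j}{(1+d_j)^3}\le\frac{\log5}2+\frac{\log2}{16}\sum_{n\ge1}\frac1{n^2}<1.
\]
By Lemma~\ref{lem:episodes}(a,b), given the history at the start of any episode, the remaining $\beta$'s have expected sum at most $2$. Likewise, the remaining $\alpha$'s have expected sum at most $96H/m$. Since $\alpha_\ell\beta_\ell=0$ for each $\ell$,
\begin{equation}\label{eq:cross}
\E[V\Gamma]=\E\sum_\ell\alpha_\ell\sum_{\ell'>\ell}\beta_{\ell'}+\E\sum_\ell\beta_\ell\sum_{\ell'>\ell}\alpha_{\ell'}
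\le2\,\E V+\frac{96H}m\,\E\Gamma\le\frac{384H}m.
\end{equation}

\paragraph{Step 3 (Analysis of $X_1$).} Let $v_j=2^{-j}V_j$. At the start of the $t$th suboptimal episode that reaches stage $j$, we have $u_j+1\ge t$. The contribution of this visit to $X_1$ is thus at most $2^j\log(\tau_*/(t2^j))$. This bound is nonnegative because $\tau_*\ge V_j$, so it also covers the visits that do not contribute to $X_1$. Using $v!\ge(v/e)^v$,
\[
X_1\le\sum_j2^j\sum_{t=1}^{v_j}\log\frac{\tau_*}{t2^j}\le\sum_{j:V_j>0}V_j\log\frac{e\tau_*}{V_j}.
\]
Let $q_j=(3H)^{-1}\sum_kH_k2^{-|j-k|}$, so that $\sum_jq_j\le1$. If $V=0$, then $X_1=0$. Otherwise $V\ge1$, and \eqref{eq:clock} gives $\tau_*\le2Ve^\Gamma$. In both cases, Gibbs' inequality yields
\[
X_1\le\sum_jV_j\log\frac1{q_j}+V\log(2e)+V\Gamma.
\]
The last two terms have expectation $\lesssim H/m$, by \eqref{eq:EV} and \eqref{eq:cross}. For the first term, use \eqref{eq:EV} and the bound $q_j\ge H_k2^{-|j-k|}/(3H)$, which holds for each $k$:
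\[
\sum_j\E V_j\log\frac1{q_j}\le\frac{32}m\sum_{k:H_k>0}H_k\sum_j2^{-|j-k|}\Big(\log\frac{3H}{H_k}+|j-k|\Big)\lesssim\cC(\bD).
\]

\paragraph{Step 4 (Analysis of $X_2$).} Let $k(\ell)$ be the scale of the arm in a suboptimal episode $\ell$. Suppose that $2^j>\tau_\ell$, and put $j'=\min\{j,k(\ell)\}$. Since $\tau_\ell\ge1$,
\[
j-\log_2\tau_\ell\le(j-k(\ell))_++j'\,\ind{2^{j'}>\tau_\ell}.
\]
The inequality $\log(1+a+b)\le a+\log(1+b)$, for $a,b\ge0$, then gives
\[
\log\frac1{w_{\ell,j}}\le3(j-k(\ell))_++3\log(1+j')\,\ind{2^{j'}>\tau_\ell}.
\]
Therefore $X_2\le3(D_0+D_1+D_2)$, where, with $\ell$ ranging over suboptimal episodes,
\begin{align*}
D_0&=\sum_\ell\sum_{j>k(\ell)}E_{\ell,j}\,2^j(j-k(\ell)),\\
D_1&=\sum_\ell\sum_{j\le k(\ell)}E_{\ell,j}\ind{2^j>\tau_\ell}\,2^j\log(1+j),\\
D_2&=\sum_\ell\ind{2^{k(\ell)}>\tau_\ell}\log(1+k(\ell))\sum_{j>k(\ell)}E_{\ell,j}\,2^j.
\end{align*}

Lemma~\ref{lem:episodes}(a,b) gives $\E D_0\le64H/m$. By the second part of Lemma~\ref{lem:episodes}(b), given that episode $\ell$ reaches stage $k(\ell)$, the inner sum in $D_2$ has mean at most $16\cdot2^{k(\ell)}$. If the episode does not reach that stage, the inner sum is zero. Comparing with the terms $j=k(\ell)$ of $D_1$, we get $\E D_2\le16\,\E D_1$.

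Each stage $j$ contributes to $D_1$ at most once, because the clock exceeds $2^j$ after any episode that reaches stage $j$. It contributes only if an arm of scale at least $j$ is ever drawn. If there are $K_{\ge j}$ such arms, then by Lemma~\ref{lem:episodes}(a) this has probability at most
\[
\min\Big\{1,\frac{2K_{\ge j}}m\Big\}\le\frac2m\min\{m,K_{\ge j}\}=\frac2m\,|\{i\in\cS_m:k_i\ge j\}|.
\]
Hence
\[
\E D_1\le\frac2m\sum_{i\in\cS_m}\sum_{j\le k_i}2^j\log(1+j)\le4\,\cA(\bD).
\]
It follows that $\E X_2\lesssim H/m+\cA(\bD)$. This proves the upper bound, and the second relation in the theorem is Corollary~\ref{cor:exact}. \qed

\section{Auxiliary Lemmas}\label{app:aux}

The following facts are standard.

\begin{lemma}\label{lem:standard}
\
\begin{enumerate}
\item[(a)] \textup{(Gibbs' inequality)} If $x_k\ge0$, $x=\sum_kx_k<\infty$, $q_k\ge0$, and $\sum_kq_k\le1$, then
\[
\sum_{k:x_k>0}x_k\log(x/x_k)\le\sum_{k:x_k>0}x_k\log(1/q_k).
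\]
\item[(b)] \textup{(Sub-Gaussian tails)} The average of $n$ independent, centered, $1$-sub-Gaussian variables is at least $b\ge0$ with probability at most $e^{-nb^2/2}$. The same bound holds for the event that it is at most $-b$.
\item[(c)] \textup{(Binomial moments)} A binomial variable $M$ with mean $\lambda$ satisfies $\E(M-\lambda)^4\le\lambda+3\lambda^2$.
\item[(d)] \textup{(Pinsker and data processing)} For probability measures $P,Q$ and any event $G$,
\[
|P(G)-Q(G)|\le\sqrt{\KL(P,Q)/2},\qquad\KL(P,Q)\ge P(G)\log\frac1{Q(G)}-\log2.
\]
\end{enumerate}
\end{lemma}

\end{document}
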